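\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Trelax}{T_{\mathrm{relax}}}
\newcommand{\Tmix}{T_{\mathrm{mix}}}

\title{Near-Optimal Mixing at the Critical Fugacity\\ for Random Independent Sets on Arbitrary Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Glauber dynamics for the hard-core model with fugacity $\lambda$ on an $n$-vertex tree, with no restriction on the degrees. Efthymiou, Hayes, \v{S}tefankovi\v{c} and Vigoda (2023) proved that the relaxation time is $O(n)$ when $\lambda\le 1.3$, and Chen, Yang, Yin and Zhang (2024) extended this to $\lambda<e^2$. For larger fugacities, polynomial upper bounds follow from work on graphs of bounded tree-width.

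We determine how the dynamics slows down as $\lambda$ increases. The transition takes place at $\lambda_*=(500+225\sqrt5)/64\approx 15.67$. Our main result is that \emph{at} the critical fugacity, both the relaxation time and the mixing time are $O(n\log^C n)$ on every tree, while some trees require $\Omega(n\log^2 n)$. We also describe the behavior on both sides of the critical point. Let $\delta=\log(\lambda/\lambda_*)$, which may depend on $n$. The worst-case relaxation time is of order $n\,(1+\min\{\log n,1/|\delta|\})^{\Theta(1)}$ for $\delta\le0$, and of order $n^{1+\Theta(\delta)}(\log n)^{\Theta(1)}$ for $\delta\ge 0$ and $\lambda\le n^{1/4}$. All implied constants are absolute. The key step is a bound of $O(1/\ell)$ on the information that level $\ell$ carries about the root, valid on every tree at the critical fugacity.
\end{abstract}

\section{Introduction}

The subject of this paper is the critical slowdown of the Glauber dynamics for the hard-core model on \emph{arbitrary} trees. For a graph $G=(V,E)$ on $n$ vertices and a fugacity $\lambda>0$, the hard-core model is the distribution $\mu$ on the independent sets of $G$ given by $\mu(\sigma)\propto\lambda^{|\sigma|}$. We identify an independent set with its indicator vector, and we call $v$ occupied when $\sigma_v=1$.

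One step of the Glauber dynamics selects a uniformly random vertex and resamples its spin from $\mu$, conditional on all other spins. We measure convergence by the relaxation time $\Trelax$, which is the inverse of the spectral gap, and by the mixing time $\Tmix$. The relaxation time is always at least $n$, so a bound of $O(n)$ is optimal.

Efthymiou, Hayes, \v{S}tefankovi\v{c} and Vigoda~\cite{EHSV} discovered that the optimal bound holds on all trees for a range of $\lambda$ that does not shrink with the maximum degree. Their main theorem covers $\lambda<1.1$, and a corollary covers $\lambda\le1.3$. Chen, Yang, Yin and Zhang~\cite{CYYZ} reached $\lambda<e^2$ and posed the problem of finding the critical threshold. In the other direction, Restrepo, \v{S}tefankovi\v{c}, Vera, Vigoda and Yang~\cite{RSVVY} constructed trees with a polynomial slowdown once $\lambda$ exceeds a constant, which is estimated in~\cite{EHSV} to be about $28$.

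We analyze the dynamics at the threshold and on both sides of it. Let
\[
\lambda_*=\frac{500+225\sqrt5}{64}=15.67\ldots
\]
Our first result concerns the critical point itself.

\begin{theorem}\label{thm:critical}
There is an absolute constant $C$ such that, for any $n$-vertex tree, the Glauber dynamics for the hard-core model with fugacity $\lambda_*$ has relaxation time and mixing time $O(n\log^C n)$. There are $n$-vertex trees for which both are $\Omega(n\log^2 n)$.
\end{theorem}

This is a special case of the next two theorems, in which $\lambda$ may depend on $n$. Throughout the paper, logarithms are natural unless a base is shown, and
\[
\delta=\log(\lambda/\lambda_*),\qquad
D(n,\lambda)=\begin{cases}
1+\min\{\log n,\ 1/|\delta|\} & \text{if }\delta<0,\\
(1+\log n)\,n^{\delta} & \text{if }\delta\ge0.
\end{cases}
\]

\begin{theorem}\label{thm:relaxation}
There are absolute constants $C,c>0$ such that the following hold for all $n\ge2$ and $\lambda>0$.
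\begin{enumerate}[(i)]
\item For any $n$-vertex tree, $\Trelax\le C\,n\,D(n,\lambda)^C$. The same bound holds when the vertices have different fugacities, all at most $\lambda$.
\item If $\lambda\le n^{1/4}$, then some $n$-vertex tree with fugacity $\lambda$ at every vertex has $\Trelax\ge c\,n\,D(n,\lambda)^c$. If also $\lambda\le\lambda_*$, the exponent $c$ can be replaced by $2$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:mixing}
There is an absolute constant $C$ such that, for any tree with $n\ge2$ vertices and any $\lambda\ge1/n$, we have $\Tmix\le C\,n\,D(n,\lambda)^C\log^3 n$.
\end{theorem}

Thus the relaxation time is $O(n)$ for each fixed $\lambda<\lambda_*$, and the implied constant diverges polynomially in $1/(\lambda_*-\lambda)$. The worst-case relaxation time is within a polylogarithmic factor of $n$ exactly when $\lambda\le\lambda_*+O(\log\log n/\log n)$. Beyond this window, the excess of its exponent over $1$ is of order $\lambda-\lambda_*$ at first, and of order $\log\lambda$ for large $\lambda$.

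The value $\lambda_*$ comes from the reconstruction problem. On the $b$-ary tree, the hard-core model with $\lambda=p/(1-p)^{b+1}$ has a Gibbs measure in which each child of an unoccupied vertex is occupied independently with probability $p$. By the Kesten--Stigum bound, distant levels retain information about the root when $bp^2>1$. For $b=5$, equality holds at $p_*=1/\sqrt5$, and $\lambda_*=p_*/(1-p_*)^6$. Martin~\cite{Martin} proved non-reconstruction on all regular trees for $\lambda<e-1$; see~\cite{BST,BW} for large degrees. Our main technical result, Lemma~\ref{lem:main}, shows that for $\lambda\le\lambda_*$ the squared correlation between the root and level $\ell$ is $O(1/\ell)$, uniformly over all trees.

For arbitrary trees and arbitrary $\lambda$, Eppstein and Frishberg~\cite{EF} bounded the mixing time by $n^{O(1+|\log\lambda|)}$; see also Chen~\cite{Chen}. The optimal bound of~\cite{CYYZ} is derived from spectral independence. The known passage from spectral independence to the spectral gap~\cite{CFYZ} costs a factor exponential in the spectral independence constant, which is too much for the bounds above.

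The closest precedent for our theorems is the work of Ding, Lubetzky and Peres~\cite{DLP} on the Ising model on the regular tree of height $h$. They showed that the continuous-time inverse gap is $h^{\Theta(1)}$ at the reconstruction threshold $\beta_c$, and that its logarithm is of order $(\beta-\beta_c)h+\log h$ slightly above it. We adopt their plan of combining a $1/\ell$ reconstruction bound with a recursion on two overlapping blocks, and we adapt their test function. Their reconstruction bound is specific to the Ising model, where every edge has the same bounded strength and the branching number is fixed. Here the degrees are unbounded, and the strength of an edge depends on the whole subtree below it.

We prove the reconstruction bound by revealing a distant level gradually. Two estimates drive the argument. First, at the critical fugacity, information about the root accumulates at a bounded rate, however deep the revealed level is. Second, once the information is below a small constant, it decays like $1/j$ over the next $j$ levels. Alternating these two estimates a bounded number of times takes us from revealing nothing to revealing the whole level.

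Section~\ref{sec:prelim} collects definitions and standard tools. Section~\ref{sec:variance} derives Theorem~\ref{thm:relaxation}(i) from the reconstruction bound, which is proved in Section~\ref{sec:recon}. The lower bounds are in Section~\ref{sec:lower}, and Theorem~\ref{thm:mixing} is proved in Section~\ref{sec:mixing}.

\begin{remark}
We do not determine the exact power of $\log n$ at $\lambda_*$, and we make no attempt to optimize $C$.
\end{remark}

\section{Preliminaries}\label{sec:prelim}

\subsection{Standard Definitions}

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Constants implied by $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are also absolute.

The mixing time is the first time at which the chain, from every initial state, is within total variation distance $1/(2e)$ of $\mu$. It satisfies (see~\cite[Chapter 12]{LP})
\begin{equation}\label{eq:mix-relax}
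\Trelax-1\le\Tmix\le\Big\lceil\Trelax\log\frac{2e}{\min_\sigma\mu(\sigma)}\Big\rceil .
\end{equation}
By the first inequality, Theorem~\ref{thm:critical} follows from Theorems~\ref{thm:relaxation} and~\ref{thm:mixing}.

\subsection{Gibbs Distributions on Trees}

We allow each vertex its own fugacity $\lambda_v\in(0,\lambda]$, so that $\mu(\sigma)\propto\prod_v\lambda_v^{\sigma_v}$. Fugacity $0$ amounts to deleting the vertex. Conditioning on some of the spins gives a hard-core model on an induced subgraph. In each of these models, every vertex is occupied with probability at most $\bar p=\lambda/(1+\lambda)$.

In a rooted forest, $V_\ell$ is the set of vertices at depth $\ell$, and $V_{<\ell}$ and $V_{\ge\ell}$ are the corresponding unions of levels. Let $T_v$ be the subtree consisting of $v$ and its descendants. Let $p_v$ be the probability that $v$ is occupied in the hard-core model on $T_v$, and put $q_v=1-p_v$. Then
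\begin{equation}\label{eq:recursion}
R_v:=\frac{p_v}{q_v}=\lambda_v\prod_{w\text{ child of }v}q_w .
\end{equation}
Summing out the proper descendants of $v$ replaces $\lambda_v$ by $R_v$. The measure $\mu$ can be sampled from the top down: a root, or a child of an unoccupied vertex, is occupied with its probability $p_v$, independently of the other choices. Consequently, if $o$ is a root and $u$ is a descendant of $o$, then
\begin{equation}\label{eq:cov}
\Cov(\sigma_o,\sigma_u)=p_oq_o\prod_{w\in(o,u]}(-p_w).
\end{equation}
Here intervals denote paths, with endpoints included or excluded in the usual way.

\subsection{Approximate Tensorization of Variance}

For $S\subseteq V$, we write $\mu_S f$ and $\Var_S f$ for the conditional expectation and the conditional variance of $f$ given the spins outside $S$. Put
\[
\EE_S(f)=\sum_{v\in S}\mu(\Var_v f),\qquad \EE(f)=\EE_V(f).
\]
Let $K(T)$ be the least constant such that $\Var f\le K(T)\,\EE(f)$ for all $f$, with $K=1$ for the empty forest. Taking $f=\sigma_v$ shows that $K(T)\ge1$. The transition operator of the Glauber dynamics is the average of the orthogonal projections $f\mapsto\mu_vf$, and so
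\begin{equation}\label{eq:relax}
\Trelax=n\,K(T).
\end{equation}
By the Efron--Stein inequality, the constant $K$ of a forest is the maximum over its components.

\subsection{Decomposition of Variance}

The \emph{maximal correlation} of random variables $X$ and $Y$ is the least $\rho\ge 0$ such that $\Var(\E[g(Y)\mid X])\le\rho^2\Var(g(Y))$ for all $g$. It is symmetric in $X$ and $Y$. If $X$ takes two values, then $\rho^2=\Var(\E[X\mid Y])/\Var X$. We use the following theorem of Witsenhausen~\cite{Wit}.

\begin{lemma}\label{lem:wit}
If the pairs $(X_1,Y_1),\dots,(X_m,Y_m)$ are independent, then the maximal correlation of $(X_1,\dots,X_m)$ and $(Y_1,\dots,Y_m)$ is the largest of the maximal correlations of the pairs.
\end{lemma}

Suppose $X$ and $Y$ have maximal correlation at most $\rho<1$. On functions of mean zero, the sum of the projections $\E[\cdot\mid X]$ and $\E[\cdot\mid Y]$ has norm at most $1+\rho$. Therefore
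\begin{equation}\label{eq:twoblock}
\Var f\le\frac{\E\,\Var(f\mid X)+\E\,\Var(f\mid Y)}{1-\rho}\qquad\text{for all }f.
\end{equation}
This gives the following crude bounds, by a separator argument as in~\cite{Chen,EF}.

\begin{lemma}\label{lem:crude}
A forest $T$ with $n$ vertices, $h$ levels and fugacities at most $\lambda$ has $K(T)\le(2+2\lambda)^{\min\{h,\log_2n\}}$.
\end{lemma}

\begin{proof}
We may assume that $T$ is a tree with $n\ge2$. Fix a vertex $v$ and let $\pi=\mu(\sigma_v)$. Since $0\le\mu_v\sigma_v\le\bar p$, we have $\Var(\mu_v\sigma_v)\le\bar p\pi-\pi^2\le\bar p\,\Var\sigma_v$. So $\sigma_v$ and the remaining spins have maximal correlation at most $\sqrt{\bar p}$, and \eqref{eq:twoblock} gives
\[
\Var f\le(2+2\lambda)\big(\mu(\Var_vf)+\mu(\Var_{V\setminus\{v\}}f)\big).
\]
Hence $K(T)$ is at most $2+2\lambda$ times the largest constant of an induced subforest of $T-v$. Now use induction, taking $v$ to be the root for the first bound and a centroid for the second.
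\end{proof}

\section{Variance Factorization}\label{sec:variance}

This section proves Theorem~\ref{thm:relaxation}(i). For a tree $T$ with root $o$ and for $\ell\ge1$, let
\[
x_\ell(T)=\frac{\Var\big(\E[\sigma_o\mid\sigma_{V_\ell}]\big)}{\Var\sigma_o}.
\]
By the Markov property, this is the squared maximal correlation of $\sigma_o$ and $\sigma_{V_{\ge\ell}}$. The proof rests on the following lemma, and chiefly on part (a).

\begin{lemma}\label{lem:main}
There are absolute constants $C_0\ge1$ and $c_0,\delta_0\in(0,1]$ such that the following hold for every $\ell\ge1$ and every rooted $n$-vertex tree $T$ with fugacities at most $\lambda_*e^\delta$.
\begin{enumerate}[(a)]
\item If $0\le\delta\le\delta_0$, then $x_\ell(T)\le C_0(1/\ell+\delta)$.
\item If $-1\le\delta<0$, then $x_\ell(T)\le C_0e^{-c_0|\delta|\ell}$.
\item If $|\delta|\le1$, then $x_\ell(T)\le C_0\,n\,e^{-c_0\ell}$.
\end{enumerate}
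\end{lemma}

We defer its proof to Section~\ref{sec:recon}. Fix $n$ and $\lambda$, and consider all rooted forests with at most $n$ vertices and fugacities at most $\lambda$. This class is closed under conditioning, where each remaining component is rooted at its top vertex. Let $x_\ell$ be the supremum of $x_\ell(T)$ over the trees in the class. Let $\kappa(h)$ be the supremum of $K(T)$ over the forests in the class that have at most $h$ levels.

\begin{lemma}\label{lem:blocks}
Let $1\le k\le r<h$, and suppose that $\sum_{i=r-k+1}^{r}x_i\le\rho^2$ with $0\le\rho<1$. Then every forest in the class with at most $h$ levels satisfies
\[
\Var f\le\frac{\kappa(r)\,\EE_{V_{<r}}(f)+\kappa(h-k)\,\EE_{V_{\ge k}}(f)}{1-\rho}\qquad\text{for all }f.
\]
\end{lemma}

\begin{proof}
Let $g$ be a function of $\sigma_{V_{\ge r}}$, and put $g_j=\E[g\mid\sigma_{V_{<j}}]$. Fix $j<k$ and condition on $\sigma_{V_{<j}}$. The configurations on the subtrees $T_v$, $v\in V_j$, are then independent. For each such $v$, either $\sigma_v$ is forced to be $0$, or the configuration on $T_v$ follows the hard-core model on $T_v$. Lemma~\ref{lem:wit} gives $\Var(g_{j+1}\mid\sigma_{V_{<j}})\le x_{r-j}\Var(g\mid\sigma_{V_{<j}})$. Taking expectations and summing,
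\[
\Var g_k=\sum_{j=0}^{k-1}\E\,\Var(g_{j+1}\mid\sigma_{V_{<j}})\le\rho^2\,\Var g .
\]
So \eqref{eq:twoblock} applies to $\sigma_{V_{\ge r}}$ and $\sigma_{V_{<k}}$. Conditioning on the former leaves a forest with at most $r$ levels, and conditioning on the latter leaves one with at most $h-k$ levels.
\end{proof}

The first application of Lemma~\ref{lem:blocks} uses two blocks that overlap in most of the tree, as in~\cite{DLP}. Put $\alpha=1/(12C_0)$, and decrease $\delta_0$ if necessary so that $\delta_0\le\alpha$.

\begin{lemma}\label{lem:height}
If $0\le\delta\le\delta_0$, then $\kappa(h)\le Ch^Ce^{C\delta h}$ for all $h\ge1$.
\end{lemma}

\begin{proof}
For $h\ge1/\alpha$, let $k=\lfloor\alpha\min\{h,1/\delta\}\rfloor\ge1$ and $r=h-k$, where $1/0=\infty$. Since $r-k\ge h/2$, Lemma~\ref{lem:main}(a) gives
\[
\sum_{i=r-k+1}^rx_i\le kC_0(2/h+\delta)\le3\alpha C_0=1/4 .
\]
Lemma~\ref{lem:blocks} with $\rho=1/2$ yields $\kappa(h)\le4\kappa(h-k)$. As $k\ge(\alpha/2)\min\{h,1/\delta\}$, it takes $O(1+\delta h+\log h)$ such steps to bring the number of levels below $1/\alpha$. At that point $\kappa=O(1)$ by Lemma~\ref{lem:crude}.
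\end{proof}

The second application shows that $\kappa$ stops growing once correlations decay exponentially. It uses the familiar device of averaging over the position of the overlap; see, e.g.,~\cite{BCC}.

\begin{lemma}\label{lem:saturate}
Suppose $x_\ell\le Be^{-\beta\ell}$ for all $\ell\ge1$, where $B\ge1$ and $0<\beta\le1$. Let $L=\lceil(2/\beta)(2+\log(B/\beta))\rceil$. Then $\kappa(h)\le C\kappa(144L)$ for all $h$.
\end{lemma}

\begin{proof}
For integers $w\ge L$ we have
\[
\sum_{i>w}x_i\le(B/\beta)e^{-\beta w}\le e^{-\beta w/2}\le\big(4/(\beta w)\big)^2\le(L/w)^2 .
\]
Let $h\ge144L$, $M=\lfloor\sqrt{h/L}\rfloor$ and $w=\lfloor h/(3M)\rfloor$. Then $L/w\le6\sqrt{L/h}\le1/2$. For $1\le i\le M$, apply Lemma~\ref{lem:blocks} with $k_i=\lceil h/3\rceil+(i-1)w$, $r_i=k_i+w$ and $\rho=L/w$. Both $r_i$ and $h-k_i$ are at most $3h/4$, and the overlaps $V_{\ge k_i}\cap V_{<r_i}$ are disjoint. Averaging over $i$ gives
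\[
\kappa(h)\le\frac{1+1/M}{1-L/w}\,\kappa(\lfloor3h/4\rfloor)\le e^{C\sqrt{L/h}}\,\kappa(\lfloor3h/4\rfloor).
\]
We iterate until fewer than $144L$ levels remain. The exponents are dominated by a geometric series with bounded sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relaxation}(i)]
By \eqref{eq:relax}, we must show that $K(T)\le CD(n,\lambda)^C$.

If $\delta>\delta_0$, then $\log(2+2\lambda)=O(\delta)$, and Lemma~\ref{lem:crude} gives $K(T)\le n^{C\delta}$.

If $0\le\delta\le\delta_0$, then by Lemma~\ref{lem:main}(c) we may apply Lemma~\ref{lem:saturate} with $L=O(\log n)$. Lemma~\ref{lem:height} now gives $K(T)\le C(1+\log n)^Cn^{C\delta}$.

If $\delta<0$, then the fugacities are at most $\lambda_*$. So the case $\delta=0$ gives both $K(T)\le C(1+\log n)^C$ and $\kappa(h)\le Ch^C$. Apply Lemma~\ref{lem:main}(b) with $\max\{\delta,-1\}$ in place of $\delta$. Then Lemma~\ref{lem:saturate} holds with $L=O((1+1/|\delta|)^2)$, and hence $K(T)\le C(1+1/|\delta|)^C$ as well.
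\end{proof}

\section{Non-Reconstruction for Trees}\label{sec:recon}

This section proves Lemma~\ref{lem:main}. Throughout, all fugacities are at most $\lambda=\lambda_*e^\delta$ with $|\delta|\le1$.

\subsection{Partial Observations}

Fix a tree with root $o$, an integer $\ell\ge0$ and $t\in[0,1]$. For $u\in V_\ell$ let
\[
r_u(t)=(1-t)R_u+t\lambda_u\in[R_u,\lambda_u].
\]
The \emph{$(\ell,t)$-observation} is generated as follows. Sample $\sigma$ from $\mu$, and \emph{flag} each unoccupied $u\in V_\ell$ independently with probability $1-R_u/r_u(t)$. Only the set of flagged vertices is revealed.

The marginal of $\mu$ on the levels $0,\dots,\ell$ is a hard-core model with fugacity $R_u$ at each $u\in V_\ell$. By Bayes' rule, its posterior $\nu$ given the flags is again a hard-core model. The fugacity of $u\in V_\ell$ becomes $0$ if $u$ is flagged and $r_u(t)$ if it is not, and the other fugacities are unchanged. In particular, all fugacities of $\nu$ are at most $\lambda$.

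Let $P_v$ be the quantity $p_v$ computed for $\nu$. Then $P_o$ is the posterior probability that the root is occupied, and $\E P_o=p_o$. At $t=0$ nothing is flagged, so $P_o=p_o$. At $t=1$, by \eqref{eq:recursion}, we may take the flagged vertices to be those with an occupied child. Then $P_o=\E[\sigma_o\mid\sigma_{V_{\ell+1}}]$, and therefore
\begin{equation}\label{eq:x-xi}
x_{\ell+1}(T)\le(1+\lambda)\,\Var(P_o)/p_o\qquad\text{at }t=1.
\end{equation}
Let $\xi_\ell(t)$ be the supremum of $\Var(P_o)/p_o$ over all rooted trees, of any size, with fugacities at most $\lambda$.

The two estimates described in the introduction are as follows. The gradual revealing in the first is in the spirit of the field dynamics~\cite{CFYZ} and of localization schemes~\cite{CE}.

\begin{lemma}\label{lem:lipschitz}
There are absolute constants $C_1,c_1>0$ with the following property. Let $\theta=1+3\delta$ if $\delta\ge0$, and $\theta=1-c_1|\delta|$ if $\delta<0$. Then, for every $n$-vertex tree,
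\[
\frac{d}{dt}\Var(P_o)\le C_1\,p_o\min\{\theta^\ell,\ n\bar p^{\,\ell}\}.
\]
\end{lemma}

\begin{lemma}\label{lem:trap}
There are absolute constants $a,C_2>0$ such that, if $0\le\delta\le a$ and $\xi_\ell(t)\le a$, then $\xi_{\ell+j}(t)\le C_2(1/j+\delta)$ for all $j\ge1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Parts (b) and (c) follow by integrating Lemma~\ref{lem:lipschitz} over $t\in[0,1]$ and using \eqref{eq:x-xi}.

For (a), fix integers $N\ge4C_1/a$ and $m\ge4C_2/a$. Choose $\delta_0\in(0,a]$ with $C_2\delta_0\le a/4$ and $(1+3\delta_0)^{Nm}\le2$. We claim that, for $0\le\delta\le\delta_0$,
\[
\xi_{im}(i/N)\le a/2\qquad\text{for }i=0,1,\dots,N.
\]
For $i=0$ the left side is $0$. If the claim holds for some $i<N$, then Lemma~\ref{lem:lipschitz} gives
\[
\xi_{im}\big((i+1)/N\big)\le a/2+2C_1/N\le a .
\]
Lemma~\ref{lem:trap} then gives $\xi_{(i+1)m}((i+1)/N)\le C_2(1/m+\delta)\le a/2$, which proves the claim.

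Thus $\xi_{Nm}(1)\le a$, and one more application of Lemma~\ref{lem:trap} gives $\xi_{Nm+j}(1)\le C_2(1/j+\delta)$ for all $j\ge1$. Since $Nm$ is an absolute constant and $x_\ell(T)\le1$, part (a) follows from \eqref{eq:x-xi}.
\end{proof}

Both lemmas depend on a potential function, which we construct in Section~\ref{sec:potential}. Write $y(p)=-\log(1-p)$.

\begin{lemma}\label{lem:potential}
There is a continuous function $\psi$ on $[0,1)$ with $0.98\,y(p)\le\psi(p)\le y(p)$ such that every vertex $v$ of a rooted tree with fugacities in $[0,\lambda]$ satisfies
\begin{equation}\label{eq:potential}
p_v^2\sum_{w\text{ child of }v}\psi(p_w)\le\theta\,\psi(p_v).
\end{equation}
Here $\theta=1+3\delta$ if $\delta\ge0$, and $\theta=1-c_1|\delta|$ if $\delta<0$, for an absolute constant $c_1\in(0,1)$. Moreover, for every $\varepsilon>0$ there is $c(\varepsilon)>0$ such that, if $\delta\ge0$ and $|p_v-p_*|\ge\varepsilon$, then $\theta$ can be replaced by $1-c(\varepsilon)+3\delta$.
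\end{lemma}

Note that $0.98\,p\le\psi(p)\le(1+\lambda)p$ for $p\le\bar p$.

\begin{proof}[Proof of Lemma~\ref{lem:lipschitz}]
Couple the observations for all $t$ by letting each unoccupied, unflagged $u\in V_\ell$ acquire a flag at rate $r_u'(t)/r_u(t)$. Given the flags present at time $t$, their arrival times are independent of $\sigma$. So $P_o$ is a martingale in $t$, and it moves smoothly between arrivals. Given the present flags, an unflagged $u$ acquires one at rate $(r_u'/r_u)\,\nu(\sigma_u=0)$, and then $P_o$ jumps by $-\Cov_\nu(\sigma_o,\sigma_u)/\nu(\sigma_u=0)$. Hence
\[
\frac d{dt}\Var(P_o)=\E\sum_{u\in V_\ell\text{ unflagged}}\frac{r_u'}{r_u}\cdot\frac{\Cov_\nu(\sigma_o,\sigma_u)^2}{\nu(\sigma_u=0)}
\le\lambda(1+\lambda)\,\E\sum_{u\in V_\ell}P_u\prod_{w\in[o,u)}P_w^2 .
\]
The inequality uses \eqref{eq:cov} for $\nu$, together with $r_u'\le\lambda$, $P_u\le r_u$ and $\nu(\sigma_u=0)\ge1/(1+\lambda)$.

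The last sum is at most $nP_o\bar p^{\,\ell}$. Also, applying \eqref{eq:potential} to $\nu$, one level at a time, gives
\[
\sum_{u\in V_\ell}\psi(P_u)\prod_{w\in[o,u)}P_w^2\le\theta^\ell\psi(P_o),
\]
so the same sum is $O(\theta^\ell P_o)$. Since $\E P_o=p_o$, the lemma follows.
\end{proof}

\subsection{Decay of Weak Information}

Lemma~\ref{lem:trap} is a critical form of robust non-reconstruction, which was studied below the Kesten--Stigum bound by Janson and Mossel~\cite{JM}. As in Sly's analysis of the Potts model~\cite{Sly}, the outcome at the threshold depends on the sign of a quadratic term. We obtain this term from the contraction of a divergence, an approach used for instance in~\cite{KF}. Our divergences have an order $s$ that changes from one level to the next.

For $s\in[-1,2]$, let $g_s$ be the nonnegative function on $(0,\infty)$ with $g_s(1)=g_s'(1)=0$ and $g_s''(z)=z^{s-2}$. For $s\notin\{0,1\}$ it equals $(z^s-1-s(z-1))/(s(s-1))$.

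Let $Z_1,\dots,Z_k$ be independent positive random variables of mean $1$, each taking finitely many values, and put $\gamma=s(s-1)\le2$. Then
\[
1+\gamma\,\E g_s\Big(\prod_iZ_i\Big)=\prod_i\big(1+\gamma\,\E g_s(Z_i)\big).
\]
Let $S=\sum_i\E g_s(Z_i)$. The identity shows that $\E g_s(\prod_iZ_i)$ is at most $(e^{\gamma S}-1)/\gamma$ if $\gamma>0$, and at most $S$ if $\gamma<0$. By continuity it is also at most $S$ if $\gamma=0$. Hence
\begin{equation}\label{eq:product}
\E g_s\Big(\prod_iZ_i\Big)\le S\cdot\min\Big\{e^{2S},\ 1+\tfrac12\max\{\gamma,0\}\,Se^{2S}\Big\}.
\end{equation}

Given $p\in(0,1)$ and $s\in[-1,2]$, put $q=1-p$ and
\[
s'=2-(s+1)p\in[-1,2].
\]
When $p=p_*$, the map $s\mapsto s'$ has the fixed point $s_*=(2-p_*)/(1+p_*)=1.0729\ldots$ In general
\begin{equation}\label{eq:order}
|s'-s_*|\le p\,|s-s_*|+3|p-p_*| .
\end{equation}
For $P\in(0,1)$ define
\[
A(P)=\frac{1-P}{q}\,g_{s'}\Big(\frac{Pq}{p(1-P)}\Big),\qquad B(P)=g_s\Big(\frac{1-P}{q}\Big).
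\]

\begin{lemma}\label{lem:edge}
We have $B(P)\le p^2A(P)$ for all $P\in(0,1)$. Moreover, there is an absolute constant $\varepsilon>0$ with the following property. If $|p-p_*|\le\varepsilon$, $|s-s_*|\le\varepsilon$, and $P$ is a random variable in $(0,1)$ with $\E A(P)\le h\le\varepsilon$, then
\[
\E B(P)\le p^2h(1-0.08h).
\]
\end{lemma}

\begin{proof}
The functions $A$, $A'$, $B$ and $B'$ vanish at $p$. With $X=P/p$ and $Y=(1-P)/q$, differentiation gives
\[
A''(P)=\frac{X^{s'-2}\,Y^{-s'-1}}{p^2q^2},\qquad B''(P)=\frac{Y^{s-2}}{q^2}.
\]
By the choice of $s'$ and the weighted AM--GM inequality,
\begin{equation}\label{eq:ratio}
\frac{B''(P)}{p^2A''(P)}=(X^pY^q)^{s+1}\le(pX+qY)^{s+1}=1 .
\end{equation}
Integrating twice proves the first statement.

For the second, let $z=P-p$. Uniformly for $(p,s)$ near $(p_*,s_*)$ and small $z$, we have
\[
A(P)=\frac{z^2}{2p^2q^2}(1+O(z)),\qquad 1-(X^pY^q)^{s+1}=\frac{(s+1)z^2}{2pq}(1+O(z)).
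\]
Multiplying the second expression by $A''$ and integrating twice gives $A-B/p^2=\frac{(s+1)z^4}{24p^3q^3}(1+O(z))$. Thus
\[
1-\frac{B(P)}{p^2A(P)}=\Big(\frac{(s+1)pq}{6}+O(z)\Big)A(P).
\]
At $(p_*,s_*)$ we have $(s+1)pq/6=0.0854\ldots$ So there is $z_0>0$ such that the left side is at least $0.08A(P)$ whenever $0<|z|\le z_0$ and $(p,s)$ is near $(p_*,s_*)$.

The ratio in \eqref{eq:ratio} decreases as $P$ moves away from $p$ in either direction. By the monotone form of l'H\^opital's rule, applied twice, so does $B/(p^2A)$. Hence for $|z|\ge z_0$ the left side is at least $0.08\min_\pm A(p\pm z_0)\ge c$. It follows that, for all $P$ and all $0\le h\le c/0.16$,
\[
A-B/p^2\ge\min\{0.08A^2,\ cA\}\ge0.08(2hA-h^2).
\]
Taking expectations, $\E B/p^2\le(1-0.16h)\,\E A+0.08h^2\le h(1-0.08h)$ for small $h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
Fix $t$. For a tree $T$ and its $(\ell,t)$-observation, let
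\[
H_{s,\ell}(T)=\E\,g_s\big((1-P_o)/q_o\big).
\]
The argument of $g_s$ has mean $1$ and lies in $[1/(1+\lambda),1+\lambda]$. Therefore $H_{s,\ell}(T)=\Theta(\Var P_o)$, uniformly in $s\in[-1,2]$.

Take $\varepsilon$ from Lemma~\ref{lem:edge}. Since $s_*(s_*-1)=0.0782\ldots$, we may decrease $\varepsilon$ so that $s'(s'-1)\le0.08$ whenever $|p-p_*|\le\varepsilon$ and $|s-s_*|\le\varepsilon$. Let $J=18/\varepsilon$. We say that $\HH(\ell,\eta)$ holds if
\[
H_{s,\ell}(T)\le\eta\,\psi(p_o)\,\big(1+J\eta|s-s_*|\big)\qquad\text{for all trees $T$ and all $s\in[-1,2]$.}
\]

\begin{claim}\label{claim:step}
There is an absolute constant $\eta_0\in(0,1)$ such that, if $0\le200\delta\le\eta\le\eta_0$ and $\eta>0$, then $\HH(\ell,\eta)$ implies $\HH(\ell+1,\eta(1-\eta/100))$.
\end{claim}

Assume the claim. Choose $a\le\eta_0/200$ so small that $\xi_\ell(t)\le a$ implies $\HH(\ell,\eta_0)$. We have $\eta(1-\eta/100)\le(1/\eta+1/100)^{-1}$. So, by induction on $j$, $\HH(\ell+j,\eta_j)$ holds with
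\[
\eta_j=\max\big\{(1/\eta_0+j/100)^{-1},\ 200\delta\big\}.
\]
This gives $\xi_{\ell+j}(t)=O(\eta_j)=O(1/j+\delta)$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:step}]
Consider the $(\ell+1,t)$-observation of a tree $T$, and fix $s\in[-1,2]$. Let $p=p_o$, and define $s'$, $A$ and $B$ as above, so that $H_{s,\ell+1}(T)=\E B(P_o)$. Below, $w$ ranges over the children of $o$. Put $Z_w=(1-P_w)/q_w$ and $\phi=\sum_w\psi(p_w)$.

By \eqref{eq:recursion}, $P_oq/(p(1-P_o))=\prod_wZ_w$. The law of the flags given $\sigma_o=0$ has density $(1-P_o)/q$ with respect to their unconditional law. Therefore
\[
\E A(P_o)=\E\Big[g_{s'}\Big(\prod_wZ_w\Big)\,\Big|\,\sigma_o=0\Big].
\]
Given $\sigma_o=0$, the flags in the subtrees $T_w$ are independent $(\ell,t)$-observations of these subtrees. So \eqref{eq:product} applies to $\E A(P_o)$, with order $s'$ and with
\begin{equation}\label{eq:S}
S=\sum_wH_{s',\ell}(T_w)\le\eta\phi\big(1+J\eta|s'-s_*|\big).
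\end{equation}
In particular, the first part of Lemma~\ref{lem:edge} gives
\begin{equation}\label{eq:general}
H_{s,\ell+1}(T)\le p^2Se^{2S}.
\end{equation}
Since $(1-\eta/100)^2\ge1-\eta/50$, it suffices to prove that
\[
\Gamma:=\frac{H_{s,\ell+1}(T)}{\eta\,\psi(p)(1+J\eta|s-s_*|)}\le1-\frac{\eta}{50}.
\]
Note that $\psi(p_*)/p_*^2\in[2.9,3]$. Choose $\varepsilon'\in(0,\varepsilon]$ such that $3J\varepsilon'\le0.01$, and such that $|p-p_*|\le\varepsilon'$ implies $p\le1/2$ and $\psi(p)/p^2\in[2,4]$. We consider two cases.

\medskip\noindent\emph{Case 1: $|p-p_*|>\varepsilon'$.}
For small $\eta_0$, \eqref{eq:S} gives $S\le\eta\phi(1+3J\eta)\le2\eta\phi$. By \eqref{eq:recursion} and $\psi\le y$, we have $p\le\lambda e^{-\phi}$. So, for $\eta\le1/8$,
\[
p^2\phi\,(e^{4\eta\phi}-1)\le4\eta\,p^2\phi^2e^{4\eta\phi}\le4\eta\,p\,\lambda\phi^2e^{-\phi/2}=O(\eta)\,\psi(p).
\]
By \eqref{eq:general} and the last part of Lemma~\ref{lem:potential},
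\[
\Gamma\le(1+3J\eta)\big(1-c(\varepsilon')+3\delta+O(\eta)\big).
\]
Since $\delta\le\eta/200$, this is at most $1-\eta/50$ when $\eta_0$ is small.

\medskip\noindent\emph{Case 2: $|p-p_*|\le\varepsilon'$.}
By \eqref{eq:S} and \eqref{eq:potential},
\[
S\le\bar S:=\eta(1+3\delta)\,\frac{\psi(p)}{p^2}\,\big(1+J\eta|s'-s_*|\big),\qquad 2\eta\le\bar S\le4\eta+O(\eta^2).
\]
If $|s-s_*|\le\varepsilon$, then $s'(s'-1)\le0.08$, and \eqref{eq:product} gives $\E A(P_o)\le\bar S(1+0.05\bar S)$ for small $\eta_0$. The second part of Lemma~\ref{lem:edge} yields
\[
H_{s,\ell+1}(T)\le p^2\bar S(1+0.05\bar S)(1-0.08\bar S)\le p^2\bar S(1-0.06\eta).
\]
If $|s-s_*|>\varepsilon$, then \eqref{eq:general} yields $H_{s,\ell+1}(T)\le p^2\bar S(1+8\eta+O(\eta^2))$. Let $\zeta=-0.06$ in the first situation and $\zeta=8$ in the second. Using \eqref{eq:order}, we obtain
\begin{align*}
\Gamma&\le1+3\delta+\eta\big(\zeta+J|s'-s_*|-J|s-s_*|\big)+O(\eta^2)\\
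&\le1+3\delta+\eta\big(\zeta-\tfrac12J|s-s_*|+0.01\big)+O(\eta^2).
\end{align*}
The coefficient of $\eta$ is at most $-0.05$ in both situations, because $J\varepsilon/2=9$. As $3\delta\le0.015\eta$, we get $\Gamma\le1-0.035\eta+O(\eta^2)\le1-\eta/50$ for small $\eta_0$.
\end{proof}

\subsection{The Potential Function}\label{sec:potential}

It remains to prove Lemma~\ref{lem:potential}. For $\lambda\le12$ and $\psi=y$, an inequality of the form \eqref{eq:potential} appears in the work of Fang, Lu, Nevo, Yao and Zheng on unimodality~\cite[Lemma 4.2]{FLNYZ}. To reach $\lambda_*$ we perturb this choice slightly, so as to use the fact that the number of children is an integer. Let
\[
y_*=y(p_*)=0.59278\ldots,\qquad b=y_*-\frac{5+3\sqrt5}{20}=0.00737\ldots
\]
Writing $y=y(p)$, define
\begin{align*}
\psi(p)&=y-\min\{y/50,\ b+(y-y_*)^2/8\},\\
\Phi(Y)&=\min\{Y,\ Y-5b+(Y-5y_*)^2/8\}\qquad(Y\in\mathbb R),\\
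\Lambda(p)&=\log\lambda_*-\log\frac p{1-p}.
\end{align*}
Then $0.98y\le\psi\le y$, $\Lambda(p_*)=5y_*$ and $\log\lambda_*=2.7519\ldots$

\begin{claim}\label{claim:sum}
For any $p_1,\dots,p_m\in[0,1)$, we have $\sum_i\psi(p_i)\le\Phi\big(\sum_iy(p_i)\big)$.
\end{claim}

\begin{claim}\label{claim:scalar}
For all $p\in(0,1)$, we have $p^2\Phi(\Lambda(p))\le\psi(p)$, with strict inequality if $p\ne p_*$.
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
We may assume that $p=p_v>0$. The ratio $p^2\Phi(\Lambda(p))/\psi(p)$ is continuous, tends to $0$ as $p\to0$, and is negative for $p$ near $1$. By Claim~\ref{claim:scalar} and compactness, it is at most $1-c(\varepsilon)$ on $\{|p-p_*|\ge\varepsilon\}$, for some $c(\varepsilon)>0$.

The second term in the definition of $\Phi$ is the minimum only when $|Y-5y_*|\le\sqrt{40b}<1$. So the slope of $\Phi$ always lies in $[1/2,2]$. By \eqref{eq:recursion}, $\sum_wy(p_w)\le\Lambda(p)+\delta$. By Claim~\ref{claim:sum}, the left side of \eqref{eq:potential} is therefore at most $p^2\Phi(\Lambda(p)+\delta)$.

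If $\delta\ge0$, this is at most $p^2\Phi(\Lambda(p))+2\delta p^2$. Both assertions for $\delta\ge0$ follow, since $2p^2\le3\psi(p)$. If $-1\le\delta<0$, it is at most $p^2\Phi(\Lambda(p))-|\delta|p^2/2$. For $p\le3/8$ the first term is at most $(1-c)\psi(p)$. For $3/8\le p\le\bar p$ we have $p^2\ge c\,\psi(p)$. Either way, \eqref{eq:potential} holds with $\theta=1-c_1|\delta|$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:sum}]
Let $y_i=y(p_i)$, $Y=\sum_iy_i$ and $Q=Y-\sum_i\psi(p_i)\ge0$. We must show that $Q+(Y-5y_*)^2/8\ge5b$. Let $I$ be the set of indices for which the minimum defining $\psi(p_i)$ is attained by its second term. If $|I|\ge5$, then $Q\ge5b$.

Otherwise let $j=5-|I|\ge1$ and $z=\sum_{i\in I}(y_i-y_*)+(5y_*-Y)$. Then $\sum_{i\notin I}y_i=jy_*-z$. Since $z$ is a sum of at most five terms, the Cauchy--Schwarz inequality gives
\[
Q+\frac{(Y-5y_*)^2}8\ge|I|b+\frac{z^2}{40}+\frac{jy_*-z}{50}\ge|I|b+\frac{jy_*}{50}-\frac1{250}\ge5b .
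\]
The last step uses $y_*/50-1/250>0.0078>b$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:scalar}]
First suppose that $p\notin[3/8,4/7]$. Let $N(p)=0.98\,y(p)/p^2+\log(p/(1-p))$. The series $y(p)/p^2=\sum_{k\ge1}p^{k-2}/k$ shows that $N''(p)\ge1.96/p^3-1/p^2>0$. We have $N(p_*)<\log\lambda_*$, whereas
\[
N(3/8)=2.764\ldots>\log\lambda_*,\qquad N(4/7)=2.830\ldots>\log\lambda_* .
\]
By convexity $N(p)>\log\lambda_*$. This says that $p^2\Lambda(p)<0.98y$, which suffices because $\Phi(\Lambda)\le\Lambda$ and $\psi\ge0.98y$.

Now let $p\in[3/8,4/7]$, and regard $y$ as the variable. With $q=1-p$ we have $dp/dy=q$ and $d\Lambda/dy=-1/p$. Put $U=\Lambda-5b$ and $G=y-b-p^2U$. Then
\[
G'=1+p-2pqU,\qquad G''=q\big(3-2(1-2p)U\big).
\]
At $y_*$ we have $U=5(y_*-b)=(5+3\sqrt5)/4$, which gives $G=G'=0$. On our interval $0<U<3.23$. So $G''\ge\frac12(3-3.23/2)>0.69$ for $p\le1/2$, and $G''\ge3q\ge9/7$ for $p\ge1/2$. Hence $G\ge0.345(y-y_*)^2$.

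Finally, $|\Lambda-5y_*|\le|y-y_*|/\min\{p,p_*\}$, so $p^2(\Lambda-5y_*)^2\le\frac{80}{49}(y-y_*)^2$. Therefore
\[
\psi(p)-p^2\Phi(\Lambda)\ge G-\frac{(y-y_*)^2+p^2(\Lambda-5y_*)^2}{8}\ge(0.345-0.33)(y-y_*)^2 . \qedhere
\]
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We follow the idea of~\cite{RSVVY} of building a tree that simulates the broadcast process, and then use two test functions. Let $p$ solve $\lambda=p/q^6$, where $q=1-p$. Let $\mu^\circ$ be the hard-core model on the complete $5$-ary tree with levels $0,\dots,h$, with fugacity $p/q$ at the leaves and $\lambda$ elsewhere. By \eqref{eq:recursion}, $p_v=p$ for all $v$. Let $K^\circ$ be the constant $K$ for this model.

\begin{lemma}\label{lem:gadget}
Let $n$ exceed a sufficiently large absolute constant, and let $1\le\lambda\le n^{1/4}$. Let $h$ be the largest even integer with $30^h\le n^{1/3}$. Then there is an $n$-vertex tree $T$, with fugacity $\lambda$ at every vertex, such that $K(T)\ge e^{-4}K^\circ$.
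\end{lemma}

\begin{proof}
Join a vertex $u$ to the center of a star with $k$ leaves. Summing out the star multiplies the fugacity of $u$ by $e^{-y_k}$, where $y_k=\log(1+\lambda(1+\lambda)^{-k})$. Take the least $k$ with $y_k\le5^{-h}$. Then $1\le k=O(h)$, and by concavity $y_k\ge y_{k-1}/(1+\lambda)>5^{-h}/(1+\lambda)$.

Attach $\lceil5y(p)/y_k\rceil$ such stars to each leaf of the $5$-ary tree. Since $y(p)\le\lambda$, this uses $O(\lambda^2h25^h)\le n$ vertices. Add the unused vertices as extra leaves of one star, and call the result $T$.

After the stars are summed out, each of the $5^h$ original leaves has fugacity within a factor $\exp(5^{-h})$ of $\lambda q^5=p/q$. So the marginal of $\mu$ on the $5$-ary tree has density in $[e^{-2},e^2]$ with respect to $\mu^\circ$. Now $\Var f$ is the minimum of $\mu((f-g)^2)$ over constants $g$, and $\mu(\Var_vf)$ is the minimum over functions $g$ that do not depend on $\sigma_v$. Hence, for a function $f$ of the $5$-ary tree, passing from $\mu^\circ$ to $\mu$ decreases $\Var f$ by a factor of at most $e^2$ and increases $\EE(f)$ by a factor of at most $e^2$.
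\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relaxation}(ii)]
If $\lambda<1$ or $n$ is bounded, then $D(n,\lambda)=O(1)$ and $K(T)\ge1$ suffices. Otherwise Lemma~\ref{lem:gadget} applies, and it remains to bound $K^\circ$ from below for an even $h=\Theta(\log n)$.

\medskip\noindent\emph{Case 1: $1\le\lambda\le20^6$.}
Here $p$ and $q$ are bounded away from $0$. As in~\cite{DLP}, we use a sum of spins weighted by level. Let $\omega=\sqrt5\,p$ and $z_j=\sum_{i=0}^{h-j}\omega^i$. Put $X_o=\sigma_o-p$, and $X_v=\sigma_v-p(1-\sigma_u)$ for a vertex $v$ with parent $u$. The $X_v$ are martingale differences for top-down sampling, so they are orthogonal, and $\E X_v^2\ge pq^2$. Let
\[
f=\sum_{j=0}^h\big(-1/\sqrt5\big)^jz_j\sum_{v\in V_j}X_v .
\]
Then $\Var f\ge pq^2\sum_jz_j^2$. For $v\in V_j$, the coefficient of $\sigma_v$ in $f$ is $(-1/\sqrt5)^j(z_j-\omega z_{j+1})=(-1/\sqrt5)^j$, where $z_{h+1}=0$. Hence $\EE(f)\le(h+1)/4$. Keeping only the terms with $j\le h/2$, we get
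\[
K^\circ\ge c\Big(\sum_{i=0}^{h/2}\omega^i\Big)^2 .
\]
We have $\omega=1$ at $\lambda_*$, and $d\log\lambda/d\log p=1+6p/q\in[1,C]$. If $\delta\le0$, then $\omega\ge e^{-|\delta|}$, and so $K^\circ\ge c(1+\min\{h,1/|\delta|\})^2$. If $\delta\ge0$, then $\omega\ge e^{c\delta}$, and the AM--GM inequality gives $K^\circ\ge ch^2\omega^{h/2}\ge c\,n^{c\delta}\log^2n$.

\medskip\noindent\emph{Case 2: $\lambda>20^6$.}
Here $q<\lambda^{-1/6}<1/20$. As in~\cite{RSVVY}, we use the reconstruction rule of Brightwell and Winkler~\cite{BW}. Label each leaf by its spin. Label an internal vertex $1$ if all its children have label $0$, and label it $0$ otherwise. Let $f$ be the label of the root.

For the model with levels $0,\dots,j$, let $\beta_j$ be the probability that the root has label $0$. Let $e_j$ be the probability that it has label $1$ given that it is unoccupied. Then
\[
\beta_0=q,\qquad e_0=0,\qquad e_j=\beta_{j-1}^5,\qquad q(1-e_j)\le\beta_j\le q+5e_{j-1}.
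\]
By induction $e_j\le(2q)^5$ and $q/2\le\beta_j\le2q$. Thus $\Var f\ge q/4$.

The spin of a leaf can affect $f$ only if, at each of its $h$ proper ancestors, the four children off the path to the leaf all have label $0$. Condition on the spins along this path. At least $h/2$ of the ancestors are unoccupied, and the subtrees off the path are independent. So this event has probability at most $(2q)^{2h}$, and $\EE(f)\le5^h(2q)^{2h}/4\le q^h/4$. Therefore
\[
K^\circ\ge q^{1-h}\ge\lambda^{(h-1)/6}\ge n^{c\log\lambda}\ge D(n,\lambda)^c. \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:mixing}}\label{sec:mixing}

For the Ising model on regular trees, the log-Sobolev constant is within a factor $O(\log n)$ of the spectral gap~\cite{MSW}, and this is how the mixing time is bounded in~\cite{DLP}. With unbounded degrees this route is not available, since entropy tensorization already fails on the star~\cite{EHSV}. We compensate by adding to the entropy a penalty for occupying vertices that are very rarely occupied under $\mu$.

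\begin{lemma}\label{lem:mixing}
Let $T$ be a tree with $n\ge2$ vertices and fugacity $\lambda\in[1/n,20]$. If every induced subforest $T'$ satisfies $K(T')\le K$, then $\Tmix=O(Kn\log^3n)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:mixing}]
For $\lambda\le20$, combine Lemma~\ref{lem:mixing} with Theorem~\ref{thm:relaxation}(i). For $\lambda>20$ we have $\delta>1/5$. The logarithm in \eqref{eq:mix-relax} is then $O(n\log\lambda)\le CD(n,\lambda)^C$, so Theorem~\ref{thm:relaxation}(i) alone suffices.
\end{proof}

To prove Lemma~\ref{lem:mixing}, let $d=1+\log_2n\ge2$ and
\[
Y_v=-\sum_{w\sim v}\log\mu(\sigma_w=0\mid\sigma_v=0).
\]
Each neighbor contributes at most $\log21<4$, so $\sum_vY_v\le8n$. Call $v$ \emph{heavy} if $Y_v\ge20d$. For a distribution $\nu$ on independent sets, let $F=\nu/\mu$ be its density, let $f=\sqrt F$, and put
\[
M(\nu)=\sum_{v\text{ heavy}}Y_v\,\nu(\sigma_v=1),\qquad
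W(\nu)=\sum_{v\text{ heavy}}Y_v\,\nu(\text{$v$ and its neighbors are unoccupied}).
\]
We write $\Ent F=\mu(F\log F)-\mu(F)\log\mu(F)$, and $\Ent_S$ for its conditional version.

\begin{claim}\label{claim:entropy}
Let $\varepsilon=10^{-4}$. There is $B=O(Kd^2)$, with $B\ge1$, such that for all $\nu$,
\begin{align}
\Ent F&\le B\,\EE(f)+2M(\nu)+\varepsilon,\label{eq:ent}\\
W(\nu)&\le B\,\EE(f)+\varepsilon.\label{eq:W}
\end{align}
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:mixing}]
Let $\Psi=\Ent F+M/(2B)$, and use primes for the values after one step of the dynamics. By convexity of entropy and the standard inequality $\Ent F\ge\Var\sqrt F$,
\[
\Ent F'\le\Ent F-\frac1n\sum_v\mu(\Ent_vF)\le\Ent F-\frac{\EE(f)}n .
\]
The transition rule gives $M'=M+\frac{\lambda W-M}{(1+\lambda)n}\le M+\frac{W-M/21}n$. Also, \eqref{eq:ent} gives $\Psi\le B\EE(f)+3M+\varepsilon$. Using \eqref{eq:W} and then this bound,
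\[
n(\Psi'-\Psi)\le-\frac{B\EE(f)+M/21-\varepsilon}{2B}\le-\frac{\Psi-64\varepsilon}{126B}.
\]
From any initial state, $\Psi=O(n\log n)$. So after $O(Bn\log n)$ steps we have $\Ent F\le\Psi\le0.01$. By Pinsker's inequality, the total variation distance is then below $1/(2e)$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:entropy}]
Remove a centroid of $T$ and recurse on the components. Let $S_v$ be the component in which $v$ is chosen as the centroid. Each vertex lies in at most $d$ of the sets $S_v$, so $\sum_v\EE_{S_v}(f)\le d\,\EE(f)$. Every vertex outside $S_v$ with a neighbor in $S_v$ is the centroid of an earlier component containing $v$. Hence at most $d$ components of $T-v$ are not contained in $S_v$.

Call a configuration $\tau$ on $V\setminus S_v$ \emph{free} if it occupies no neighbor of $v$. For free $\tau$, define $Y_v^\tau$ in the same way as $Y_v$, but under $\mu(\cdot\mid\tau)$. The odds that $v$ is occupied given $\tau$ are then $\lambda e^{-Y_v^\tau}$. Given $\sigma_v=0$, the components of $T-v$ are independent, so the conditioning changes at most $d$ terms of $Y_v$. Thus $|Y_v^\tau-Y_v|\le4d$. In particular, for heavy $v$,
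\begin{equation}\label{eq:heavy}
16d\le0.8\,Y_v\le Y_v^\tau\le1.2\,Y_v .
\end{equation}
We shall use two properties of the functional $\Var\sqrt F=\E F-(\E\sqrt F)^2$. It is convex in $F$, and by Jensen's inequality it does not increase when $F$ is replaced by a conditional expectation of $F$.

\medskip\noindent\emph{Proof of \eqref{eq:ent}.}
Apply the chain rule for entropy at each centroid, and tensorization of entropy for product measures over the remaining components. This gives
\[
\Ent F\le\sum_v\mu\big(\Ent_{S_v}(\mu_{S_v\setminus\{v\}}F)\big).
\]
Given $\tau$, the function $\mu_{S_v\setminus\{v\}}F$ depends only on $\sigma_v$. Its entropy is $0$ unless $\tau$ is free. For free $\tau$, let $\pi=\mu(\sigma_v=1\mid\tau)$.

If $v$ is not heavy, then $\min\{\pi,1-\pi\}\ge e^{-O(d)}$. The log-Sobolev inequality on a two-point space with smaller mass $\pi_0$ states that $\Ent\,G\le C\log(1/\pi_0)\Var\sqrt G$ for all $G\ge0$; see~\cite{DSC}. So the term of $v$ is at most $O(d)\,\mu(\Var_{S_v}f)\le O(Kd)\,\EE_{S_v}(f)$.

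If $v$ is heavy, its term is the average, over $\tau$ drawn from $\nu$, of the relative entropy of the law of $\sigma_v$ under $\nu(\cdot\mid\tau)$ with respect to its law under $\mu(\cdot\mid\tau)$. For free $\tau$, this relative entropy is at most
\[
\nu(\sigma_v=1\mid\tau)\log\frac1\pi+\log\frac1{1-\pi}\le2Y_v\,\nu(\sigma_v=1\mid\tau)+20e^{-16d},
\]
by \eqref{eq:heavy} and $1/n\le\lambda\le20$. Summing over $v$ proves \eqref{eq:ent}, since $20ne^{-16d}<\varepsilon$.

\medskip\noindent\emph{Proof of \eqref{eq:W}.}
Fix a heavy $v$ and a free $\tau$, and let $\hat\mu=\mu(\cdot\mid\tau,\sigma_v=0)$. This is a product measure over the components $U_1,\dots,U_k$ of $S_v\setminus\{v\}$, and $U_i$ contains exactly one neighbor $w_i$ of $v$. Let
\[
g=\sqrt{\hat\mu(F\mid\sigma_{w_1},\dots,\sigma_{w_k})}.
\]
We regard $g$ as a function of these $k$ independent bits, and write $\Var_i$ for the variance in the $i$-th bit. Average $F$ first over the components other than $U_i$, and then within $U_i$, in both cases conditionally on the bits. The two properties above show that
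\[
Q:=\sum_i\hat\mu(\Var_ig)\le\sum_i\hat\mu(\Var_{U_i}f)\le K\sum_{w\in S_v\setminus\{v\}}\hat\mu(\Var_wf).
\]
Let $a_i\le20$ be the odds that $w_i$ is occupied, and discard the indices with $a_i=0$. Let $\mathbf 0$ be the zero vector and $\mathbf e_i$ the $i$-th unit vector. Then $\hat\mu(\mathbf 0)=e^{-Y_v^\tau}$, $\hat\mu(\mathbf e_i)=a_i\hat\mu(\mathbf 0)$ and $Y_v^\tau\le\sum_ia_i$. Moreover, $\hat\mu(\mathbf e_i)(g(\mathbf 0)-g(\mathbf e_i))^2\le(1+a_i)\hat\mu(\Var_ig)$. With $\bar g=\hat\mu(g)$, it follows that
\begin{align*}
Y_v^\tau\,\hat\mu(\mathbf 0)\,g(\mathbf 0)^2
&\le3\sum_i\hat\mu(\mathbf e_i)\Big((g(\mathbf 0)-g(\mathbf e_i))^2+(g(\mathbf e_i)-\bar g)^2+\bar g^2\Big)\\
&\le63\,Q+3\Var_{\hat\mu}\,g+60\,n\,e^{-16d}\,\hat\mu(F).
\end{align*}
By the Efron--Stein inequality, $\Var_{\hat\mu}\,g\le Q$. Multiply by $\mu(\tau,\sigma_v=0)$, sum over free $\tau$, and use \eqref{eq:heavy}. This shows that the term of $v$ in $W(\nu)$ is at most $O(K)\,\EE_{S_v}(f)+75ne^{-16d}$. Summing over heavy $v$ proves \eqref{eq:W}, since $75n^2e^{-16d}<\varepsilon$.
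\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BCC} L. Bertini, N. Cancrini, and F. Cesi. The spectral gap for a Glauber-type dynamics in a continuous gas. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 38, 2002.

\bibitem{BST} N. Bhatnagar, A. Sly, and P. Tetali. Reconstruction threshold for the hardcore model. arXiv:1004.3531, 2010.

\bibitem{BW} G. Brightwell and P. Winkler. A second threshold for the hard-core model on a Bethe lattice. \emph{Random Structures Algorithms}, 24, 2004.

\bibitem{CFYZ} X. Chen, W. Feng, Y. Yin, and X. Zhang. Rapid mixing of Glauber dynamics via spectral independence for all degrees. In \emph{FOCS}, 2021.

\bibitem{CYYZ} X. Chen, X. Yang, Y. Yin, and X. Zhang. Spectral independence beyond total influence on trees and related graphs. arXiv:2404.04668, 2024.

\bibitem{CE} Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. In \emph{FOCS}, 2022.

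\bibitem{Chen} Z. Chen. Combinatorial approach for factorization of variance and entropy in spin systems. In \emph{SODA}, 2024.

\bibitem{DSC} P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. \emph{Ann. Appl. Probab.}, 6, 1996.

\bibitem{DLP} J. Ding, E. Lubetzky, and Y. Peres. Mixing time of critical Ising model on trees is polynomial in the height. \emph{Comm. Math. Phys.}, 295, 2010. arXiv:0901.4152.

\bibitem{EHSV} C. Efthymiou, T. P. Hayes, D. \v{S}tefankovi\v{c}, and E. Vigoda. Optimal mixing via tensorization for random independent sets on arbitrary trees. arXiv:2307.07727, 2023.

\bibitem{EF} D. Eppstein and D. Frishberg. Rapid mixing for the hardcore Glauber dynamics and other Markov chains in bounded-treewidth graphs. arXiv:2111.03898, 2021.

\bibitem{FLNYZ} E. X. Fang, J. Lu, E. Nevo, Y. Yao, and H. Zheng. Unimodality of independence polynomials for sufficiently large forests. arXiv:2609.20961, 2026.

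\bibitem{JM} S. Janson and E. Mossel. Robust reconstruction on trees is determined by the second eigenvalue. \emph{Ann. Probab.}, 32, 2004.

\bibitem{KF} C. K\"ulske and M. Formentin. A symmetric entropy bound on the non-reconstruction regime of Markov chains on Galton--Watson trees. \emph{Electron. Commun. Probab.}, 14, 2009.

\bibitem{LP} D. A. Levin and Y. Peres. \emph{Markov Chains and Mixing Times}. American Mathematical Society, second edition, 2017.

\bibitem{Martin} J. B. Martin. Reconstruction thresholds on regular trees. In \emph{Discrete Random Walks}, DMTCS Proceedings, 2003.

\bibitem{MSW} F. Martinelli, A. Sinclair, and D. Weitz. Glauber dynamics on trees: boundary conditions and mixing time. \emph{Comm. Math. Phys.}, 250, 2004.

\bibitem{RSVVY} R. Restrepo, D. \v{S}tefankovi\v{c}, J. C. Vera, E. Vigoda, and L. Yang. Phase transition for Glauber dynamics for independent sets on regular trees. \emph{SIAM J. Discrete Math.}, 28, 2014.

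\bibitem{Sly} A. Sly. Reconstruction for the Potts model. \emph{Ann. Probab.}, 39, 2011.

\bibitem{Wit} H. S. Witsenhausen. On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.}, 28, 1975.

\end{thebibliography}
\end{document}
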